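# One-Sided Alternation: The Parameterized Complexity of Consistent Query Answering for Self-Join-Free Queries with Unary Keys and Acyclic Attack Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider consistent query answering for Boolean self-join-free conjunctive queries with unary primary keys and acyclic attack graphs. The query is part of the input, and the parameter is its closure generator size. Hannula placed this problem in XP, proved it co-W[t]-hard for every $t$, and asked for its exact parameterized complexity. We show that it is equivalent, under fpt many-one reductions, to a propositional problem introduced here. That problem is to evaluate a formula of size $N$ in which each branch has at most $k\lceil\log N\rceil$ quantifiers, all universal, and at most $k$ nodes that share subformulas or test for a clique of size at most $k$. Consequently, the query problem is hard for co-W[SAT], co-A[2] and co-XSLP⁺, and it fpt-reduces to a problem in XL. For closure generator size at most a fixed $c\ge2$, we also give an algorithm whose exponent in the database size is $c+1$. Under the Strong Exponential Time Hypothesis, no exponent below $c$ is possible.

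## 1 Introduction

A database that violates its primary keys can be repaired by keeping one fact for each key value. Consistent query answering (CQA) asks whether a Boolean query holds in every repair [2]. For a fixed self-join-free conjunctive query, this question is first-order expressible exactly when the attack graph of the query is acyclic [8].

Hannula [7] recently studied what happens when such a query belongs to the input. With unary keys the problem is $\Pi_2^{\mathsf P}$-complete. It becomes polynomial once the *closure generator size* is bounded, that is, the number of variables needed to determine all others through the keys. With this size as the parameter, he proved membership in XP and co-W[t]-hardness for every $t$, and left the exact complexity open.

First-order rewritings alternate quantifiers without bound, so one might expect the problem to simulate arbitrary alternation. The following example shows the obstacle.

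**Example 1.** Consider
$$\{R(\underline{x_1},y_1),\ S(\underline{x_2},y_2),\ T(\underline g,x_1,y_1,x_2,y_2),\ T'(\underline g,x_1,y_1,x_2,y_2)\}.$$
The atoms $R$ and $S$ attack each other. Adding $P(\underline{x_2},x_1)$ and $P'(\underline{x_2},x_1)$ breaks the cycle, and certainty then follows the pattern $\exists x_1\forall y_1\exists x_2\forall y_2$. The price is that the value of $x_2$ has to encode the value of $x_1$. It does not have to encode $y_1$. In a longer chain of this kind, all existential choices must fit into one database constant, while the universal choices may be spread over several.

We show that this asymmetry, together with two further operations, describes the problem completely.

**Contributions.** Throughout, queries are self-join-free and have unary keys and acyclic attack graphs. Our main theorem says that CQA, parameterized by closure generator size, is fpt-equivalent to evaluating *universal formulas* with a bounded nesting of definitions and clique gates. One direction raises the lower bound of [7] to co-W[SAT], co-A[2] and co-XSLP⁺. The other shows that our lower bound is final: every problem that fpt-reduces to CQA also fpt-reduces to these formulas. The decomposition behind this direction gives a short proof of the polynomial-time theorem of [7], with an exponent that is within one of optimal under the Strong Exponential Time Hypothesis (SETH).

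**Related work.** The closest work is [7]. We take from it the observation that generators bound the number of relevant assignments, the duplicated atoms with a fresh key, and the backward pointers of Example 1. Our proofs do not use its lemmas. Combined complexity of CQA was studied earlier in [3], and treewidth parameters in [6].

Bodlaender, Groenland and Pilipczuk [4] defined XSLP and its fpt-closure XSLP⁺ through binary constraint satisfaction parameterized by treedepth. Their machines show a similar asymmetry between the two players. Our Balancing Lemma is in the spirit of the regularization arguments in [4, 9] and uses heavy paths [10]. Our Membership Lemma adapts the idea of circuit depth reduction [11].

## 2 Preliminaries

Logarithms are binary, and reductions are fpt many-one reductions. We refer to [5] for parameterized complexity. XL consists of the parameterized problems decided by one algorithm in space $f(k)\log N$, with $f$ computable.

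### 2.1 Databases and Repairs

A *query* is a finite set of atoms $R(\underline{t_1},t_2,\dots,t_r)$ with distinct relation names. Terms are variables or constants, and $t_1$ is the *key*. An empty key is treated as a constant key. A *block* of a database $\mathbf{db}$ is a maximal set of facts with the same relation name and key. A *repair* selects one fact from each block.

An *embedding* of $q$ is a valuation $\theta$ with $\theta(q)\subseteq\mathbf{db}$. As there are no self-joins, every embedding lies in some repair. The query is *certain* if every repair contains an embedding. Two valuations are *compatible* if they agree on their common variables. We write $n\ge2$ for the size of $\mathbf{db}$.

For an $\alpha$-acyclic query $p$, Yannakakis' algorithm [14] finds the facts that occur in embeddings in time $n(\|p\|\log n)^{O(1)}$. Variables may be restricted to given sets of values. By fixing variables one at a time, any projection of the set of embeddings can be listed with polynomial delay.

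### 2.2 Graphs and Closures

If an atom has a constant key, we delete the facts of its relation with other keys and rename the remaining key to $*$. In the atom we write $\bot$, which we treat as a variable whose only value is $*$.

The *key-nonkey graph* has the variables and $\bot$ as vertices. Each atom generates an edge from its key to each of its non-key variables. Let $\mathrm{cl}(w)$ be the set of vertices reachable from $w$ or from $\bot$. The *closure generator size* $\mathsf{cgs}(q)$ equals the number of source strongly connected components (SCCs) other than $\{\bot\}$. We fix one variable in each of them and call these variables the *generators*.

For an atom $F$, let $F^+$ be the set of vertices reachable from its key or from $\bot$ along edges generated by other atoms. The *Gaifman graph* joins variables that share an atom. The atom $F$ *attacks* $u$ if a Gaifman path avoiding $F^+$ leads from a non-key variable of $F$ to $u$. It attacks another atom if it attacks one of that atom's variables. The class of queries with an acyclic attack graph is $\mathsf{sjfBCQ}_{1,\mathsf A}$.

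**Lemma 2** ([8, Lemma 4.4]). *If the variable $x$ is the key of an unattacked atom of $q$, then $q$ is certain if and only if $q_{x\mapsto a}$ is certain for some constant $a$.*

### 2.3 Universal Formulas

A *universal formula* is a syntax tree generated by
$$\begin{aligned}\varphi::={}&\mathsf{true}\mid\mathsf{false}\mid y\mid\neg y\mid P\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\forall y\,\varphi\\ &\mid\ \mathsf{let}\ P_1=\varphi_1,\dots,P_m=\varphi_m\ \mathsf{in}\ \varphi_0\ \mid\ \mathsf{Clique}\bigl(G,(\varphi_v)_{v\in V(G)}\bigr).\end{aligned}$$
The variables $y$ are Boolean. In a let, the *name* $P_i$ stands for the truth value of its *definition* $\varphi_i$, and its scope is the *body* $\varphi_0$. Definitions may use variables and names bound further up. Names are never negated.

In a *clique gate*, the vertices of $G$ are partitioned into parts. The gate is true if $G$ has a clique with one vertex from each part such that $\varphi_v$ is true for all its vertices $v$.

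Lets and clique gates are the *special* nodes. A sentence with $N$ nodes is *$k$-bounded* if every branch has at most $k\lceil\log N\rceil$ quantifiers and at most $k$ special nodes, and every gate has at most $k$ parts. The problem $\forall\text{-}\mathsf{EVAL}$ asks whether a given $k$-bounded sentence is true. Its parameter is $k\ge1$.

## 3 Main Results

Let $\mathsf{CERTAINTY}(\mathsf{sjfBCQ}_{1,\mathsf A})$ be the problem of deciding, given $\mathbf{db}$ and $q\in\mathsf{sjfBCQ}_{1,\mathsf A}$, whether $q$ is certain.

**Theorem 3** (Main Theorem). *Parameterized by $\mathsf{cgs}(q)$, the problem $\mathsf{CERTAINTY}(\mathsf{sjfBCQ}_{1,\mathsf A})$ is fpt-equivalent to $\forall\text{-}\mathsf{EVAL}$. This remains true when every block has at most two facts.*

**Corollary 4.** *Parameterized by $\mathsf{cgs}(q)$, the problem $\mathsf{CERTAINTY}(\mathsf{sjfBCQ}_{1,\mathsf A})$ is hard for co-W[SAT], co-A[2] and co-XSLP⁺. It fpt-reduces to a problem in XL.*

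Both W[SAT] and XSLP⁺ contain every W[t], and we know of no inclusion between any two of the three classes. By the upper bound, the problem is not hard for W[P] or XP unless that class lies in the fpt-closure of XL.

**Theorem 5.** *Fix $c\ge2$. For $q\in\mathsf{sjfBCQ}_{1,\mathsf A}$ with $\mathsf{cgs}(q)\le c$, certainty is decidable in time $n^{c+1}(\|q\|\log n)^{O(1)}$. Under SETH, there is a fixed such query that admits no $O(n^{c-\varepsilon})$ algorithm for any $\varepsilon>0$.*

| For $\mathsf{sjfBCQ}_{1,\mathsf A}$ | Hannula [7] | This paper |
|---|---|---|
| Parameter $\mathsf{cgs}$, lower bound | co-W[t]-hard for all $t$ | $\forall\text{-}\mathsf{EVAL}$-hard |
| Parameter $\mathsf{cgs}$, upper bound | in XP | reduces to $\forall\text{-}\mathsf{EVAL}\in$ XL |
| $\mathsf{cgs}\le c$, fixed $c\ge2$ | polynomial time | exponent at most $c+1$; at least $c$ under SETH |

Sections 4–6 reduce queries to formulas, with two technical proofs deferred to Appendix A. The lower bounds are proved in Appendix B.

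## 4 Phases

Fix $\mathbf{db}$ and $q\in\mathsf{sjfBCQ}_{1,\mathsf A}$, and let $k=\mathsf{cgs}(q)$. We cut $q$ into pieces that are each generated by one variable.

### 4.1 Rooted Queries

A query $p$ is *rooted at $z$* if all its variables are reachable from $z$ in its key-nonkey graph. A repair then contains at most one embedding with $z\mapsto b$. We call $b$ *sure* if every repair contains one.

**Lemma 6** (Exchange Lemma). *Let $p$ be rooted at $z$. Let $\eta,\eta'$ be embeddings of $p$ such that $\eta(z)$ is sure and $\eta(w)=\eta'(w)$. Then some embedding agrees with $\eta$ on $z$ and with $\eta'$ on every variable reachable from $w$ in $p$.*

*Proof.* Take a simple path from $z$ to $w$, and let $v$ be its first vertex on which $\eta$ and $\eta'$ agree. For an atom $F$ generating an edge of the path before $v$, the facts $\eta(F)$ and $\eta'(F)$ have different keys. Hence some repair contains these facts $\eta(F)$ together with $\eta'(p)$. Its embedding with $z\mapsto\eta(z)$ follows $\eta$ up to $v$. It therefore agrees with $\eta'$ on everything reachable from $v$. ∎

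### 4.2 The Phase Tree

Put $x_0=\bot$ and $X_0=V_0=\mathrm{cl}(\bot)$. Suppose $X_{j-1}$ is closed under outgoing edges and misses some variable. Consider the atoms with key outside $X_{j-1}$, and treat the members of $X_{j-1}$ as constants. The attacks of an atom $F$ in this *residual query* are given by the Gaifman paths that avoid $F^+\cup X_{j-1}$. Its attack graph is thus acyclic. Let $x_j$ be the key of an unattacked atom. Then:

**(U)** No atom $F$ with key outside $X_{j-1}$ has a Gaifman path from one of its non-key variables to $x_j$ that avoids $F^+\cup X_{j-1}$.

Set $X_j=X_{j-1}\cup\mathrm{cl}(x_j)$ and $V_j=X_j\setminus X_{j-1}$. *Phase $j$* consists of the set $q_j$ of atoms with key in $V_j$. It is rooted at $x_j$. Its *boundary* $B_j\subseteq X_{j-1}$ is the set of its variables outside $V_j$.

Let $K_0$ be the set of all vertices. For $j\ge1$, let $K_j$ be the component of $x_j$ in the Gaifman graph minus $X_{j-1}$. Each $V_l$ with $l\ge1$ is connected, so every component of $K_j\setminus V_j$ equals $K_l$ for some $l>j$. These phases $l$ are the *children* of $j$.

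Let $\partial_j$ be the set of variables outside $K_j$ that occur in atoms with key in $K_j$. For a phase $l$ with parent $i$, put $Y_l=\partial_l\cap V_i$. Since the sets $X_j$ are closed under outgoing edges, we have the following facts.

- $\partial_l\subseteq V_i\cup\partial_i$. Hence each $u\in\partial_l$ lies in exactly one $Y_{l'}$, where $l'$ is $l$ or an ancestor of $l$.
- A directed path that leaves $K_l$ does so at a vertex of $\partial_l$. That vertex is in $Y_l$ if the path ends in $V_i$.
- No edge enters $K_l$. Hence every variable of $K_l\cup\partial_l$ is reachable from a generator in $K_l$.

A value $a$ is *safe* for phase $j$ if it is sure for $q_j$ and all embeddings of $q_j$ with $x_j\mapsto a$ agree on $B_j$. Let $\Theta_j(a)$ be the set of these embeddings, and let $\Theta_j$ be the union over all safe $a$. Write $W_j(\theta)$ if the atoms with key in $K_j$ form a certain query once $\theta|_{\partial_j}$ is substituted. Thus $q$ is certain exactly when $W_0(\emptyset)$ holds.

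**Lemma 7** (Phase Lemma).

1. *$W_j(\theta)$ holds if and only if there is a safe $a$ such that every $\eta\in\Theta_j(a)$ agrees with $\theta$ on $B_j$ and satisfies $W_l(\theta|_{\partial_j}\cup\eta)$ for all children $l$.*
2. *In time $n^3(\|q\|\log n)^{O(1)}$ one can compute the safe values and represent $\Theta_j$ as a projection of the embeddings of an $\alpha$-acyclic query over a database of size $O(n)$.*

*Proof.* (1) For $j\ge1$, the query in question is a connected component of the residual query, so Lemma 2 lets us fix $x_j\mapsto a$. For $j=0$, take $a=*$. The relations of $q_j$ are repaired independently of the others. Each of their repairs contains at most one embedding $\eta$ with $x_j\mapsto a$, and every such embedding arises from some repair. Certainty therefore means that $\eta$ always exists, agrees with $\theta$, and leaves the remaining atoms certain. These atoms split into the queries of the children, which share no variables after the substitution.

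(2) Choose a spanning out-tree of the graph of $q_j$, rooted at $x_j$. For each tree edge, keep one non-key occurrence that generates it. Replace every other non-key term by a fresh variable. The resulting query $\hat q$ is rooted and tree-shaped. Its sure values can be computed bottom-up: $b$ is sure at $y$ if every atom with key $y$ has a non-empty block with key $b$, all of whose facts carry sure values.

By uniqueness of embeddings within a repair, $a$ is sure for $q_j$ exactly when it is sure for $\hat q$ and every embedding of $\hat q$ from $a$ gives each fresh variable the value of the term it replaced. In that case the embeddings of the two queries from $a$ correspond. For each $a$, these equalities and the agreement on $B_j$ can be tested with $O(n\|q\|)$ runs of Yannakakis' algorithm. Finally, restrict $x_j$ to the safe values. ∎

### 4.3 Rows

For $w\in V_j$ and $u\in V_j\cup B_j$, write $w\Rightarrow u$ if any two members of $\Theta_j$ that agree on $w$ also agree on $u$. In particular $w\Rightarrow w$. Let $D(w)$ be the set of vertices reachable from $w$ or $\bot$ along $\Rightarrow$.

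A *row of $w$* is a valuation $\rho$ of $D(w)$ such that, whenever $v\in D(w)\cap V_j$ and $v\Rightarrow u$, some member of $\Theta_j$ agrees with $\rho$ on $v$ and $u$. A row is determined by $\rho(w)$. So $w$ has at most $n$ rows, and they can be computed within the time bound of Lemma 7. If $v\in D(w)$, a row of $w$ restricts to a row of $v$.

Let $J$ be a set of phases closed under ancestors. A valuation of $\bigcup_{j\in J}V_j$ is *legal* if it restricts to a member of $\Theta_j$ for each $j\in J$. A legal valuation contains a row of every variable in its domain. A *history for $l$* is a legal valuation for the set of proper ancestors of $l$.

**Lemma 8** (Row Lemma). *Let $l\ge1$.*

1. *If $x_j\in\mathrm{cl}(w)$, then $x_j\in D(w)$. If a path from $w\in K_l$ leaves $K_l$ at $u$, then $u\in D(w)$. In particular, each $u\in\partial_l$ lies in $D(g)$ for a generator $g\in K_l$.*
2. *A history $\theta$ for $l$ with $W_l(\theta)$ is compatible with some row of each generator in $K_l$.*

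*Proof.* Let $u\in B_j\cup\{x_j\}$ be reachable from $v\in V_j$ in $q_j$. If $\eta,\eta'\in\Theta_j$ agree on $v$, then the embedding given by Lemma 6 agrees with both on $u$. Hence $v\Rightarrow u$. Item 1 follows by cutting a path where it changes phase. For item 2, use Lemma 7 to extend $\theta$ legally down to the phase of the generator. ∎

*Proof of the upper bound in Theorem 5.* By Lemma 7, $q$ is certain exactly when the first player wins the following game. For $j=0,1,\dots$, she picks a safe value $a_j$ that fits the values already on $B_j$, and her opponent picks a member of $\Theta_j(a_j)$. She loses if she cannot move.

Only the set $E$ of roots and boundary variables affects later moves. Reveal $E$ one variable at a time, phase by phase, each root first. A winning position extends to a total legal valuation, so it is compatible with a row of every generator. Call a position with the latter property *viable*. By Lemma 8 the sets $D(g)$ cover $E\setminus\{\bot\}$, so there are at most $n^c$ viable positions of each length.

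Search the tree of viable positions. At each one, a run of Yannakakis' algorithm gives the possible values of the next variable, and a scan of the rows shows which of them are viable. ∎

## 5 Anchors and Regions

The game above has up to $n^k$ positions of each length. To describe it by a small formula, we need the asymmetry of Example 1 in general form.

### 5.1 Anchors

Let $l$ have parent $i$. A variable $w\in V_i$ is *full* for $l$ if $\partial_l\subseteq\mathrm{cl}(w)$. The phase $l$ is *active* if $x_i$ is full, and *passive* otherwise. Children of phase $0$ are active. In each SCC contained in $V_i$, fix a vertex of least distance from $x_i$ and call it the *entry*.

**Lemma 9** (Anchor Lemma). *Let $l$ have parent $i\ge1$, let $w\in V_i$, and let $z$ be the entry of the SCC of $w$. Then $w\Rightarrow z$. If $w$ is not full, then $w\Rightarrow u$ for every $u\in Y_l\cap\mathrm{cl}(w)$.*

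*Proof.* Let $p$ consist of the atoms of $q_i$ with key in $\mathrm{cl}(z)$. It is rooted at $z$. We claim that $\eta(z)$ is sure for $p$ whenever $\eta\in\Theta_i$. A shortest path from $x_i$ to $z$ meets $\mathrm{cl}(z)$ only in $z$. So any repair can be changed to follow $\eta$ along this path without touching the relations of $p$. Its embedding of $q_i$ from $\eta(x_i)$ then maps $z$ to $\eta(z)$, which proves the claim. Lemma 6, applied to $p$, now gives $w\Rightarrow z$.

Suppose $w$ is not full. It suffices to show $z\Rightarrow u$. Otherwise two repairs contain embeddings of $p$ that start from the same sure value and differ on $u$. Changing one block at a time, we may assume that the repairs differ in a single block, belonging to an atom $F\in p$. Both embeddings use this block, or else they would coincide. So they agree on the key of $F$, and hence on $F^+\cap V_i$.

On a directed path from $z$ to $u$, consider the last vertex on which they agree. The next edge is generated by $F$, and all later vertices lie in $V_i\setminus F^+$. This gives a Gaifman path from a non-key variable of $F$ to $u$.

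Choose $u'\in\partial_l\setminus\mathrm{cl}(z)$, say $u'\in V_{i'}$ with $1\le i'\le i$. Continue the path from $u$ through the connected set $K_l$ to $u'$, and then backwards along a directed path from $x_{i'}$ to $u'$. The set $K_l$ is disjoint from $X_i\supseteq\mathrm{cl}(z)$. The last piece lies in $V_{i'}\setminus\mathrm{cl}(z)$. Since $F^+\subseteq\mathrm{cl}(z)$, the whole walk avoids $F^+\cup X_{i'-1}$. This contradicts (U). ∎

We define the *anchor* $z_l$ of an active phase $l$ with parent $i$. If $i=0$, let $z_l=\bot$. Otherwise the full variables of $Y_l$ reach each other. Let $z_l$ be the entry of their SCC, or $x_i$ if there are none. In all cases $z_l$ is full, and
$$z_l\in\mathrm{cl}(w)\cap D(w)\quad\text{for every full }w\in Y_l.\tag{1}$$
An active phase $l$ *sees* an active proper ancestor $l'$ if $z_{l'}\in\mathrm{cl}(z_l)$.

**Lemma 10** (Scope Lemma). *Let $l$ be active, and let $l'\ne0$ be a proper ancestor of $l$.*

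1. *If $l$ sees $l'$, then $z_{l'}\in D(z_l)$, and every active phase between them also sees $l'$.*
2. *Otherwise, $Y_{l'}\cap\partial_l\subseteq D(z_l)$.*

*Proof.* If $l'$ is a child of $0$, then $z_{l'}=\bot$ and the statement is immediate. Assume it is not. We have $z_l\in K_{l'}$. A path from $z_l$ to a variable of the parent phase of $l'$ leaves $K_{l'}$ at some $w\in Y_{l'}$, and $w\in D(z_l)$ by Lemma 8.

(1) Take a path to $z_{l'}$. Then $w$ is full for $l'$, so $z_{l'}\in D(w)$ by equation (1). For an active $l''$ in between, the path meets $\partial_{l''}\subseteq\mathrm{cl}(z_{l''})$.

(2) Take a path to $u\in Y_{l'}\cap\partial_l$, which exists because $z_l$ is full for $l$. If $w$ were full for $l'$, then $l'$ would be active and, by equation (1), seen by $l$. So $w$ is not full, and $w\Rightarrow u$ by Lemma 9. ∎

If the parent of an active phase $l$ is not $0$, let $\mathrm{home}(l)$ be the nearest ancestor that $l$ sees. Seeing is transitive. By Lemma 10, the phases seen by $l$ are exactly $\mathrm{home}(l)$, $\mathrm{home}(\mathrm{home}(l))$, and so on.

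For an active $l$ with parent $i$, put
$$S_l(b)=\{\eta|_{Y_l}:\eta\in\Theta_i,\ \eta(z_l)=b\}.$$
For a history $\theta$ for $l$, write $U_l(\theta)$ if $W_l(\theta[Y_l\mapsto\bar y])$ holds for all $\bar y\in S_l(\theta(z_l))$. All of $Y_l$ is reachable from $z_l$ in $q_i$. Lemma 6 therefore gives:

**(E)** Each $\bar y\in S_l(\theta(z_l))$ occurs in a history for $l$ that agrees with $\theta$ outside $V_i$ and on $x_i$ and $z_l$.

### 5.2 Regions

The *region* $R(l)$ of an active phase consists of $l$ and the descendants reached from it through passive phases only. An active child of a member of $R(l)$ is an *exit* of $l$. A phase $j\in R(l)$ is a *leader* if it is the parent of an exit or $V_j$ contains a generator. Every exit $e$ has a generator in $K_e$, so there are at most $k$ leaders.

**Lemma 11** (Region Lemma). *Let $l$ be active, and let $\theta$ be a history for $l$.*

1. *A family of rows $\rho_j$ of $x_j$, one for each leader $j$, is contained in a legal extension of $\theta$ to $R(l)$ if and only if the rows are compatible with each other and with $\theta|_{\partial_l}$.*
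2. *$W_l(\theta)$ holds if and only if some legal extension $\theta^*$ to $R(l)$ satisfies $U_e(\theta^*[\eta])$ for every exit $e$, with parent $j$, and every $\eta\in\Theta_j(\theta^*(x_j))$. Here $\theta^*[\eta]$ is the history for $e$ that uses $\eta$ on $V_j$ and $\theta^*$ elsewhere.*

*Proof.* If $j'$ is a passive child of $j$, then Lemma 9 gives $x_j\Rightarrow u$ for all $u\in Y_{j'}$.

(1) Necessity is clear. For sufficiency, let $j\in R(l)$ and take a path to $x_j$ from a generator in $K_l$. It either starts in a leader phase or leaves some $K_e$ through $\partial_e$, which lies in the closure of a leader's root. By Lemma 8, the union $\rho$ of the given rows thus contains a row of $x_j$.

Choose any $\eta_j\in\Theta_j(\rho(x_j))$. It agrees with $\rho$ on $B_j$ and on $Y_{j'}$ for every passive child $j'$. Each variable of $B_j$ lies in $\partial_l$ or in $Y_{j'}$ for a passive $j'\in R(l)$. Hence $\theta$ and the $\eta_j$ form a legal valuation. It contains the given rows, because a row of $x_j$ is determined by its value on $x_j$.

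(2) Apply Lemma 7 throughout the region. The condition for a passive child does not depend on the choice of $\eta\in\Theta_j(a)$. For an exit $e$, property (E) shows that $W_e$ holds for all these $\eta$ exactly when $U_e$ does. ∎

An exit $e$ of $l$ is *direct* if $e$ sees $l$ and $K_e$ contains the same generators as $K_l$.

**Lemma 12.** *At most $4k$ active phases are not direct exits, and at most $4k$ have no direct exit. If $e$ is a direct exit of $l$ and has parent $j$, then $e$ is the only exit, $j$ is the only leader, and $z_e=x_j$.*

*Proof.* The sets of generators in $K_l$, for active $l$, are non-empty and laminar, so there are at most $2k$ of them. The active phases with a given set form a chain $l_1,\dots,l_s$, each an exit of the previous one.

Let $e=l_t$ with $t\ge2$, and let $j$ be its parent. All generators of $K_{l_{t-1}}$ lie in $K_e$, so $l_{t-1}$ has no other exit and no other leader. Moreover, $x_j$ is reached from one of these generators through some $w\in Y_e$. This $w$ lies in the SCC of $x_j$ and is full, so $z_e=x_j$. If $t<s$, the same path starts in $K_{l_{t+1}}$ and meets $\partial_{l_{t+1}}\subseteq\mathrm{cl}(z_{l_{t+1}})$. Thus $l_{t+1}$ sees $l_t$. It follows that $l_3,\dots,l_s$ are direct exits. ∎

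## 6 From Queries to Formulas

We first allow quantifiers over database values. A *table formula* is a universal formula equipped with $k$ non-empty tables. Each variable has a *colour*, naming a table, and a column of that table. Literals have the form $y=a$ or $y\ne a$. The quantifier $\forall y$ ranges over the values that, together with the values of the variables of the same colour in scope, occur in a row of the table. Long conjunctions and disjunctions abbreviate binary ones.

The sets $S_l(b)$ can be too large to list. The next lemma, proved in Appendix A, describes them by shallow circuits.

**Lemma 13** (Membership Lemma). *Let $S$ be a projection of the embeddings of an $\alpha$-acyclic query. Suppose its variables are divided into $k\ge1$ colours, and the projection of $S$ to each colour has at most $n$ tuples. Then membership in $S$ is decided by an unbounded fan-in $\{\wedge,\vee\}$-circuit of depth $O(k)$ over literals. It can be computed in time polynomial in $n$, $k$ and the input size.*

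**Lemma 14** (Translation Lemma). *In polynomial time one can either decide whether $q$ is certain or compute a table sentence that is true exactly when it is. The sentence has $k$ tables of at most $n$ rows, $O(k)$ special nodes on each branch, and at most $k$ parts in each gate.*

*Proof.* If $*$ is not safe for phase $0$, or some generator has no row, then there is no total legal valuation and $q$ is not certain. Otherwise, if $k=0$, there is only one phase and $q$ is certain. In the remaining case, the tables are the sets of rows of the generators.

**Construction.** For each active $l$, introduce a formula variable for each $u\in Y_l$. Its colour is a generator $g\in K_l$ with $u\in D(g)$, and its column is $u$. For every row $\sigma$ of $z_l$, put $S=S_l(\sigma(z_l))$ and define
$$\Phi(l,\sigma)=\mathit{Fit}\ \wedge\ \forall Y_l\,\bigl(\mathit{Out}\ \vee\ \mathsf{let}\cdots\mathsf{in}\ \mathit{Body}\bigr).$$
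The sentence is the conjunction of the formulas for the children of $0$, with $\sigma$ the unique row of $\bot$. Every other $\Phi(l,\sigma)$ will be placed below the quantifiers of $\Phi(\mathrm{home}(l),\sigma')$, where $\sigma'$ is the restriction of $\sigma$ provided by Lemma 10. Hence the variables in scope are those of the sets $Y_{l'}$ with $l'$ seen by $l$. By the same lemma, each $u\in\partial_l$ is available in $\mathit{Body}$ as a variable or else as the constant $\sigma(u)$.

The four components are as follows.

- *Fit* says that for each generator $g\in K_l$, every tuple in the projection of $S$ to colour $g$ occurs in a row of $g$ together with the values of the variables of that colour in scope. If some projection has more than $n$ tuples, this cannot hold, and we replace $\Phi(l,\sigma)$ by $\mathsf{false}$.
- *Out* says that the tuple $Y_l$ is not in $S$. It is the De Morgan negation of the circuit from Lemma 13, written with one let for each layer.
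- There is one let for each active phase $e$ with $\mathrm{home}(e)=l$ that is not a direct exit. Phases with larger index come further outside. The let defines $P(e,\tau)=\Phi(e,\tau)$ for all rows $\tau\supseteq\sigma$ of $z_e$.
- *Body* is a clique gate with one part for each leader $j$. The vertices of that part are the rows $\rho$ of $x_j$, and compatible rows are adjacent. If there is only one leader, we use a disjunction instead.

The formula attached to the vertex $\rho$ of part $j$ is
$$\bigwedge_{u\in\partial_l\cap D(x_j)}u=\rho(u)\ \ \wedge\bigwedge_{\text{exits }e\text{ with parent }j}\ \ \bigwedge_{b\in\{\eta(z_e)\,:\,\eta\in\Theta_j(\rho(x_j))\}}\mathit{Call}(e,b).$$
Here $\mathit{Call}(e,b)$ is $\mathsf{false}$ unless $z_e$ has a row $\tau$ with $\tau(z_e)=b$ that is compatible with $\sigma$. If it has one, $\mathit{Call}(e,b)$ is the formula $\Phi(e,\tau)$ when $e$ is direct, and the name $P(e,\tau)$ otherwise.

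**Scope and size.** Suppose $P(e,\tau)$ is used in the body of $\Phi(l,\sigma)$, and let $h=\mathrm{home}(e)$. If $h=l$, the name is in scope. Otherwise $l$ sees $h$ by Lemma 10. Then $\Phi(l,\sigma)$ lies within the formula of a proper ancestor $l^*$ of $e$ with $\mathrm{home}(l^*)=h$. Since $l^*<e$, that formula lies in the body of the let for $e$. This let defines $P(e,\tau)$, because $\tau$ and $\sigma$ contain the same row of $z_h$.

Each $\Phi(e,\tau)$ is written at most once. For a direct exit this follows from Lemma 12: as $z_e=x_j$, only the disjunct $\rho=\tau$ contains it. The size is therefore polynomial. By Lemma 12, a branch meets at most $4k$ gates and $4k$ lets, apart from the $O(k)$ lets of one formula $\mathit{Out}$.

**Correctness.** We claim that for every history $\theta\supseteq\sigma$ for $l$, the formula $\Phi(l,\sigma)$ has the truth value of $U_l(\theta)$ when the variables in scope are set by $\theta$. We use induction from the leaves of the phase tree.

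If $\mathit{Fit}$ fails, then $U_l(\theta)$ fails by (E) and Lemma 8(2). If it holds, the quantifiers range over a superset of $S$, and $\mathit{Out}$ disposes of the tuples outside $S$. By (E), each tuple of $S$ comes from a history $\theta'\supseteq\sigma$ that leaves the variables already in scope unchanged.

By Lemma 11(1), the cliques that pass the equality tests are the families of rows contained in legal extensions $\theta^*$ of $\theta'$. For such an extension, each history $\theta^*[\eta]$ contains a row of $z_e$ compatible with $\sigma$. By induction, the corresponding call has the value of $U_e(\theta^*[\eta])$. Lemma 11(2) now shows that $\mathit{Body}$ has the value of $W_l(\theta')$. This proves the claim, and Lemma 7 for phase $0$ completes the proof. ∎

A branch of this sentence may have very many quantifiers. Together, however, they only narrow down $k$ rows. The last step, also proved in Appendix A, turns this into a bound on the number of Boolean quantifiers.

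**Lemma 15** (Balancing Lemma). *Consider a table sentence with $k$ tables, at most $k$ special nodes on each branch, and at most $k$ parts in each gate. An equivalent $O(k^3)$-bounded universal sentence can be computed in time $2^{O(k)}$ times a polynomial in the input size.*

## 7 Proof of Main Theorem

The converse reduction is proved in Appendix B.

**Lemma 16** (Hardness Lemma). *$\forall\text{-}\mathsf{EVAL}$ fpt-reduces to $\mathsf{CERTAINTY}(\mathsf{sjfBCQ}_{1,\mathsf A})$ parameterized by $\mathsf{cgs}(q)$, on databases with at most two facts per block.*

*Proof of Theorem 3.* Lemma 16 gives one direction. For the other, apply Lemma 14. Enlarge $k$ by a constant factor, adding one-row tables, and apply Lemma 15. ∎

## 8 Conclusion

For self-join-free queries with unary keys and acyclic attack graphs, we determined the complexity of CQA parameterized by closure generator size up to fpt-equivalence. The equivalent problem combines $k\log N$ universal bits per branch with $k$ nested uses of sharing and clique tests.

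We have not identified the fpt-closure of $\forall\text{-}\mathsf{EVAL}$ with a previously named class. By Corollary 4, any such class would have to contain co-W[SAT], co-A[2] and co-XSLP⁺. A machine characterization remains open, as does the gap between the exponents $c$ and $c+1$ in Theorem 5.

## A Lemmas for Section 6

### A.1 Membership

*Proof of Lemma 13.* Root a join tree, and delete the facts that occur in no embedding. Assign each variable of $S$ to one node containing it. For a fact $t$ at a node $v$, consider the embeddings of the subtree of $v$ that use $t$. Let $I(t)$ be their projection to the variables assigned to that subtree.

Let $\mu(t)$ be the product, over all colours, of the size of the projection of $I(t)$ to that colour. Each of these embeddings extends to the whole query, so each factor is at most $n$ and can be computed by listing. The *level* of $t$ is $\lfloor\log_n\mu(t)\rfloor\le k$.

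Let $t'$ be a fact at $v'$, where $v'$ is $v$ or a descendant of $v$. Take those of the above embeddings that use $t'$, and project them to the variables assigned to the subtree of $v$ but not to that of $v'$. Call the result $M(t,t')$. The join-tree property gives $M(t,t')\times I(t')\subseteq I(t)$. Comparing projections colour by colour yields
$$|M(t,t')|\le\mu(t)/\mu(t').$$
If $t$ and $t'$ have the same level, then $M(t,t')$ has fewer than $n$ tuples and can be listed. The same holds for $I(t)$ when $t$ has level $0$.

Let $t$ have level $\ell\ge1$, and fix an embedding of its subtree that uses it. Levels do not increase downwards. Two incomparable nodes cannot both carry facts of level $\ell$, since that would give $\mu(t)\ge n^{2\ell}\ge n^{\ell+1}$. So the facts of level $\ell$ form a path. Consequently, a tuple belongs to $I(t)$ exactly when there is a fact $t'$ of level $\ell$, at a node $v'$ of the subtree, such that:

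- the appropriate part of the tuple belongs to $M(t,t')$;
- the tuple agrees with $t'$ on the variables assigned to $v'$;
- each child of $v'$ has a fact $t''$ of lower level that joins with $t'$ and for which the appropriate part of the tuple belongs to $I(t'')$.

This recurrence has polynomial size and adds constant depth per level. Finally, take the disjunction over the facts at the root. ∎

### A.2 Balancing

*Proof of Lemma 15.* Let $N\ge2$ bound the input size. At a node $\psi$, the variables of colour $s$ in scope partition table $s$ into classes of rows that agree on their columns. These partitions become finer going down. A *state* at $\psi$ is a tuple $C=(C_1,\dots,C_k)$ of classes. The states correspond to the assignments that arise in evaluation.

Let $|\psi|$ be the number of nodes of $\psi$. Let $d(\psi)$ be the largest number of special nodes on a downward path from $\psi$, not counting $\psi$ itself. Define
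$$\pi(\psi,C)=\log|\psi|+\frac1k\sum_{s=1}^k\log|C_s|+d(\psi).$$
All three summands are non-negative, and none increases going down.

For an integer budget $\beta$ we construct a Boolean formula $\langle\psi\rangle_\beta$. Each such *copy* of $\psi$ has a decoder that maps the Boolean variables in scope to a state $C$. It also has formulas $\delta(s,A)$ expressing $C_s=A$. At the root the decoder is constant. For all values of the Boolean variables and of the free names, we ensure:

1. if $\psi$ is true at $C$, then $\langle\psi\rangle_\beta$ is true;
2. if $\psi$ is false at $C$ and $\pi(\psi,C)\le\beta$, then $\langle\psi\rangle_\beta$ is false.

For $\beta<0$ we use $\mathsf{true}$. Let $\beta\ge0$. Constants and names stay unchanged, and a literal becomes a disjunction of formulas $\delta$. At a special node we translate the children with the same budget and decoder. Property 1 then follows from monotonicity, and property 2 holds because the children are translated exactly.

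**Heavy paths.** Let $\psi$ be any other node. Follow a largest child until a leaf or special node is reached, obtaining $\psi=\psi_0,\dots,\psi_m$. For each binary $\psi_t$ with $t<m$, let $\chi_t$ be its other child, and put $\chi_m=\psi_m$. An index $t$ of this kind is a *stop* if $t=m$ or $\psi_t$ is a conjunction. Otherwise it is *disjunctive*.

A *move* from $C$ is a pair $(t,C')$, where $C'$ is a state at $\chi_t$ refining $C$. It induces a state $C'|t'$ at $\chi_{t'}$ for each index $t'\le t$. The formula $\psi$ is false at $C$ exactly when there is a *refutation*: a move $(t^*,C^*)$ such that $t^*$ is a stop and $\chi_t$ is false at $C^*|t$ for $t=t^*$ and for all disjunctive $t<t^*$. We call these indices $t$ its *obligations*.

The *cost* of a move $(t,C')$ is $\pi(\psi,C)-\pi(\chi_t,C')$. It is at least $1$, since either the size halves or $d$ drops. If the cost is at most $2^r$, then
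$$|\chi_t|\ge2^{-2^r}|\psi|\qquad\text{and}\qquad|C'_s|\ge2^{-k2^r}|C_s|\quad\text{for all }s.$$
Order the formulas $\chi_t$ by decreasing size. For each $t$ and $s$, do the same with the classes at $\chi_t$ inside $C_s$. Such a move is then described by $k+1$ ranks of $\min(k2^r,\lceil\log N\rceil)$ bits each. An *$r$-code* consists of these ranks and a flag for the *null move*, which has index $-1$. A rank out of range is read as the first rank.

**Stages.** Let $R\ge1$ be least with $2^R\ge\beta$. Stage $r\le R$ quantifies an $r$-code, describing a move $(t_r,C^r)$. Move $0$ is null. Put $\langle\psi\rangle_\beta=\Psi_1$, where $\Psi_{R+1}=\mathsf{true}$ and
$$\Psi_r=\forall\,\mathrm{code}_r\Bigl(\mathit{Bad}_r\ \vee\ \bigvee_t\bigl(\mathit{Due}_{r,t}\wedge\langle\chi_t\rangle_{\beta-2^{r-1}}\bigr)\ \vee\ (\mathit{Go}_r\wedge\Psi_{r+1})\Bigr).$$
The three tests have the following meanings.

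- $\mathit{Bad}_r$: move $r-1$ is not null, and either $t_r<t_{r-1}$ or $C^r|t_{r-1}\ne C^{r-1}$.
- $\mathit{Due}_{r,t}$: $t_{r-1}<t\le t_r$, and $t$ is disjunctive or equals $t_r$.
- $\mathit{Go}_r$: $t_r$ is not a stop.

The copy of $\chi_t$ decodes the state $C^r|t$ if $t\le t_r$, and the first classes inside $C$ otherwise. Its component $s$ depends only on $C_s$ and $O(\log N)$ code bits. Each class $A'$ lies in a unique class $A$ at $\psi$. So the new $\delta(s,A')$ is the conjunction of the old $\delta(s,A)$ with one DNF of polynomial size. Similarly, $\mathit{Bad}_r$ is a disjunction of such conjunctions over all $s$ and $A$. The other two tests depend on $O(\log N)$ bits.

**Correctness.** If $\Psi_1$ is false, we obtain successive moves, each extending the previous one, that end at a stop. Every obligation of the last move is due at some stage, where its copy is false. By property 1 for the copies, this move is a refutation. This proves property 1 for $\psi$.

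For property 2, fix a refutation. Each obligation $t$ gives a move $(t,C^*|t)$ of cost at most $\beta\le2^R$. At stage $r$, choose the last obligation of cost at most $2^r$, or the null move if there is none. Finish when $t^*$ is chosen. An index $t$ due at stage $r$ is an obligation of cost at least $2^{r-1}$. For $r=1$ this holds for all moves, and for $r>1$ it follows from $t>t_{r-1}$. Hence its copy has enough budget and is false. So $\Psi_1$ is false.

**Size.** Since $\sum_t|\chi_t|<|\psi|$ and $\sum_{r\ge1}2^{-2^{r-1}}<1$, induction shows that $\langle\psi\rangle_\beta$ contains at most $|\psi|2^\beta$ copies of non-negative budget. We start with $\beta_0=\lceil2\log N\rceil+k$, which bounds $\pi$ at the root. Each formula $\delta$ has at most $\beta_0+1$ conjuncts, so each copy adds size polynomial in $N$ and $k$. The total size is $2^{O(k)}N^{O(1)}$.

A branch that enters a copy from stage $r$ passes $O(k^22^r)$ new quantifiers while its budget falls by $2^{r-1}$. Every branch thus has $O(k^2\beta_0)=O(k^3\log N)$ quantifiers. The nesting of special nodes does not increase. Padding the sentence to at least $N$ nodes completes the proof. ∎

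## B Hardness Proofs and Consequences

### B.1 From Formulas to Queries

*Proof of Lemma 16.* Let $\varphi$ be a $k$-bounded sentence with $N\ge2$ nodes, in which each variable and name is bound once.

**Runs.** A *terminal* is a leaf or a special node. A *segment* is a downward path from the root, or from a child of a special node, to the first terminal on it. A *call* leads from a let to its body, from a gate to one of its arguments, or from a name to its definition. A *run* alternates segments and calls.

Suppose a subformula has at most $d$ special nodes on each branch. A run starting there makes at most $2^{d+1}-2$ calls before it ends or reaches a name free in that subformula. This follows by induction on $d$: at a let, the run enters the body and then at most one definition, from which it never returns to the body. So every run in $\varphi$ has fewer than $h=2^{k+1}$ calls.

**Padding.** Insert unary nodes, with no logical effect, directly above the terminals so that every segment has exactly $N$ edges. Each node now has a *position* in $\{0,\dots,N\}$. Its *tier* is the number of terminals strictly above it. Below every terminal of tier less than $h$, attach one extra *default* segment of unary nodes ending in $\mathsf{true}$. Do this for the new terminals as well. Default segments do not affect the truth of the nodes above them. The resulting tree has $O(hN^2)$ nodes.

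Give conjunctions *class* $0$. Number the quantifiers along each branch, and give the $a$th quantifier class $\lceil a/\lceil\log N\rceil\rceil\in\{1,\dots,k\}$.

**Frames.** The query is organized along a tree of *frames* of depth $h$, which depends only on $k$. A frame $\lambda$ has a tier $e$ and a *stack* $(\lambda_0,\dots,\lambda_e)$ with $\lambda_e=\lambda$. The root frame has tier $0$. A frame of depth less than $h$ has the following children:

- $\lambda{\downarrow}i$ for $1\le i\le k$, with stack $(\lambda_0,\dots,\lambda_e,\lambda{\downarrow}i)$;
- $\lambda{\uparrow}j$ for $0\le j<e$, with stack $(\lambda_0,\dots,\lambda_j,\lambda{\uparrow}j)$.

Frame $\lambda$ has variables $u^\lambda_t$ for $0\le t\le N$, whose values are nodes of tier $e$ and position $t$. For $t<N$ it has a *choice atom*
$$R^\lambda_t(\underline{u^\lambda_t},y^\lambda_{t,0},\dots,y^\lambda_{t,k}).$$
The block of a node contains the all-zero tuple. If the node has class $i$, the block also contains the tuple whose only $1$ is in coordinate $i$.

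All other atoms come in *twins*: two atoms with the same arguments and the same consistent set of tuples. Twins with arguments $(\underline{u^\lambda_{t+1}},u^\lambda_t)$ store the parent function of the padded tree. If $e\ge1$, so do twins with arguments $(\underline{u^\lambda_0},u^{\lambda_{e-1}}_N)$.

A *constraint* on a tuple $\bar v$ of variables is a pair of twins with arguments $(\underline g,\bar v)$. Here $g$ is a fresh variable, and each permitted tuple has its own key value. Frame $\lambda$ has the following constraints, in which $\nu$ denotes the value of $u^\lambda_N$.

- **(C1)** On $(u^\lambda_N,y^\lambda_{0,0},\dots,y^\lambda_{N-1,0})$. Bit $t$ is $1$ exactly when the segment of $\nu$ has a conjunction at position $t$ and continues to its right child.
- **(C2)** On $(u^\lambda_N,y^{\lambda_j}_{0,i},\dots,y^{\lambda_j}_{N-1,i})$, for $j\le e$ and $1\le i\le k$. Bit $t$ is $0$ unless the ancestor of $\nu$ at tier $j$ and position $t$ is a quantifier of class $i$. If $\nu$ is a literal bound by one of these quantifiers, the corresponding bit makes it true. Also, $\nu$ is not the constant $\mathsf{false}$.
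- **(C3)** On $(u^\lambda_N,u^\mu_0)$, for each child $\mu$. If $\nu$ is a let, then $\lambda{\downarrow}1$ starts at its body. If $\nu$ is a gate with at least $i$ parts, then $\lambda{\downarrow}i$ starts at an argument from part $i$. If $\nu$ is a name bound at tier $j$, then $\lambda{\uparrow}j$ starts at its definition. In all other cases $\mu$ starts a default segment.
- **(C4)** On $(u_0^{\lambda\downarrow i},u_0^{\lambda\downarrow i'})$, for children with $i<i'$. If both values are arguments of one gate, their vertices are adjacent.

Constraint (C2) permits at most $2N$ tuples for each $\nu$. Hence the instance can be built in time $f(k)N^{O(1)}$, and its blocks have at most two facts. Every variable is reachable from the key of a constraint. The number of constraints depends only on $k$, so $\mathsf{cgs}(q)$ is bounded by a computable function of $k$.

**Acyclicity.** A twin attacks nothing. Let $F=R^\lambda_t$. The set $F^+$ contains $u^\lambda_s$ for $s\le t$, all $y^\lambda_{s,i}$ for $s<t$, and all $u$- and $y$-variables of $\lambda_0,\dots,\lambda_{e-1}$.

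Let $Z$ consist of the other $u$- and $y$-variables of $\lambda$, those of its descendants, and the constraint keys of $\lambda$ and its descendants. The stack of a descendant contains only descendants of $\lambda$ and frames on the stack of $\lambda$. The atoms of any other frame meet $\lambda$ and its descendants at most in $u^\lambda_0$. Hence every atom meeting $Z$ has all its variables in $Z\cup F^+$, and $F$ attacks only variables of $Z$. Among the choice atoms, it can therefore attack only later ones of $\lambda$ and those of descendants. The attack graph is acyclic.

**Correctness.** A repair selects, for every frame, a bit at each quantifier and conjunction of its tier.

Suppose $\varphi$ is true, and fix a repair. We choose the values of the $u$-variables from the root frame downwards, keeping each chosen node true. For a node chosen in $\lambda$, a variable bound at tier $j$ is read from the bit selected for $\lambda_j$. At a conjunction, follow the selected bit. At a disjunction, take a true child. At a quantifier, the child is true for either bit. At a terminal, start the child frames at the body, the definition, or a clique of true arguments, and start the others at default segments. The definition of a name is evaluated under the correct assignment, since $\lambda{\uparrow}j$ keeps the frames $\lambda_0,\dots,\lambda_j$. All constraints hold, so the repair satisfies the query.

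Suppose $\varphi$ is false. Going down from the root, give each quantified variable a value such that every false quantifier node has a false child. Every node now has a truth value. At each false conjunction select a false child. Use these selections in all frames, and suppose the resulting repair contains an embedding.

If a frame starts at a false node, it ends at a false terminal by (C1). The parent twins ensure that the frames on its stack follow the ancestors of this terminal. So by (C2), the terminal is neither a literal nor a constant. If the frame has depth less than $h$, then (C3) and (C4) give a child frame that starts at a false node reached by a call. Beginning with the root frame, we obtain a run with $h$ calls, a contradiction. ∎

### B.2 Consequences

*Proof of Corollary 4.* By Theorem 3 it suffices to treat $\forall\text{-}\mathsf{EVAL}$. As in [1], we encode an element of an $M$-element set by $\lceil\log M\rceil$ Boolean variables. A predicate of at most two encoded elements has a DNF of polynomial size. Invalid codes are made to satisfy the formula, and sentences are padded to the size of the input.

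Weighted satisfiability of propositional formulas is W[SAT]-complete [5]. A formula has no satisfying assignment of weight $k$ exactly when every $k$ indices either contain a repetition or select a falsifying assignment. After pushing negations to the literals, this is a $k$-bounded sentence without special nodes.

Model checking $\Sigma_2$-sentences on graphs, parameterized by sentence length, is A[2]-complete [5, Chapter 8]. Write the negation of such a sentence as $\forall\bar x\bigvee_i\exists\bar y\,\gamma_i$, with each $\gamma_i$ a conjunction of literals. Each $\exists\bar y\,\gamma_i$ becomes a clique gate with one part per variable of $\bar y$. The edges check the literals between two variables of $\bar y$, and the vertex formulas check the others.

XSLP⁺ is the fpt-closure of binary constraint satisfaction with a given elimination forest of depth $k$ [4]. For a vertex $v$ of the forest, let $\psi_v$ say that every value of $v$ either violates a constraint with an ancestor or makes $\psi_w$ true for some child $w$. The instance is unsatisfiable exactly when $\psi_v$ holds for some root $v$. This is again a $k$-bounded sentence.

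For the upper bound, evaluate a $k$-bounded sentence depth-first, recomputing definitions whenever they are needed. Between two calls, it suffices to store a pointer, the $k\lceil\log N\rceil$ bits of the assignment, and a candidate clique. By the bound on runs in Appendix B.1, the recursion has depth at most $2^{k+1}$. The space used is $O(2^kk\log N)$. ∎

*Proof of the lower bound in Theorem 5.* Consider $c$ sets $A_1,\dots,A_c$, each of $M$ Boolean vectors of dimension $\lceil\log^2M\rceil$. Under SETH, no algorithm decides in time $O(M^{c-\varepsilon})$ whether every choice of one vector from each set has a common coordinate equal to $1$ [12, 13]. Take the query
$$\{R_i(\underline 0,y_i),\ T_i(\underline{g_i},y_i,t),\ T'_i(\underline{g_i},y_i,t):1\le i\le c\}.$$
Its closure generator size is $c$. Only the atoms $R_i$ attack, and they do not attack each other. Put $A_i$ into the single block of $R_i$. Let $T_i$ and $T'_i$ list, each under its own key value, the pairs $(a,j)$ with $a\in A_i$ and $a_j=1$. The query is certain exactly when every choice of vectors has a common $1$. The database has size $M\log^{O(1)}M$, which proves the claim. ∎
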